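# A short proof of the pointwise asymptotics of penalized splines with many knots

Claude

*Autonomous unpublished manuscript*

## Summary

We give a single short proof of the theorems of Li & Ruppert (2008) on the equivalent kernels and Gaussian limits of penalized splines with a difference penalty. Design points and knots are equally spaced, and the knot spacing is of smaller order than the bandwidth. The Gaussian limits also require independent responses with bounded moments of order $2+\delta$, local smoothness, a bandwidth of the optimal order and enough knots to make the modelling bias negligible. The normal equations are never solved. An inequality for the penalized sum of squares shows that the weights decay exponentially, and summation by parts identifies their limit. The argument is the same for every spline degree and penalty order, in the interior and at the boundary.

*Some key words:* Asymptotic bias; Boundary kernel; Difference penalty; Equivalent kernel; Exponential decay; P-spline.

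## 1. Introduction

Consider observations $y_t=f(x_t)+\epsilon_t$, $t=1,\ldots,n$, with independent errors of mean zero and variance $\sigma^2(x_t)$. Except in § 4, $x_t=t/n$. Divide $[0,1]$ into $K=K(n)\le n$ bins $((j-1)/K,j/K]$, with $0$ assigned to the first. Let $B_1,\ldots,B_d$, $d=K+p$, be the uniform B-splines of degree $p\ge0$. That is, $B_k(z)=B(Kz-k+p+1)$, where $B$ is the convolution of $p+1$ copies of the indicator of $(0,1]$, with $B_1(0)=1$ when $p=0$. For a vector $v$, write $s_v=\sum_kv_kB_k$ and $\Delta v_k=v_k-v_{k-1}$. The P-spline of Eilers & Marx (1996) with a penalty of order $m\ge1$ is $\hat f=s_{\hat b}$, where $\hat b$ minimizes

$$\sum_{t=1}^n\{y_t-s_b(x_t)\}^2+\lambda_n^*\sum_{k=m+1}^{d}(\Delta^mb_k)^2. \tag{1}$$

Li & Ruppert (2008) found that $\hat f(x)$ behaves like a kernel estimator when $K$ grows quickly enough. Their Theorems 1, 2 and 4 give its limiting distribution at interior points for $(p,m)=(0,1)$, $(0,2)$ and $(1,1)$. Their Theorem 3 treats the boundary and their Theorem 5 treats knots at sample quantiles. This paper obtains all five from one argument, with the original conditions on smoothness and on the number of knots.

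Earlier proofs construct the weights of the estimator explicitly. Li and Ruppert build approximate rows of the inverse of a banded matrix from the roots of a polynomial that changes with $n$, with a new calculation for each case. Xiao et al. (2012) extend that method to general $p$ and $m$. Wang et al. (2009, 2011) also treat general $p$ and $m$, through the Green's function of an approximating boundary value problem. Schwarz & Krivobokova (2016) use Fourier analysis of periodic splines with a derivative penalty. Rates of convergence for both small and large numbers of knots are given by Claeskens et al. (2009) and Xiao (2019).

We bound the weights instead of constructing them, and calculate only after passing to the limit. The ingredients are not new. Describing the weights through a quadratic form is standard for smoothing splines (Silverman, 1984; Eggermont & LaRiccia, 2006), and Nychka (1995) showed how an exponential envelope controls the bias. The device that gives our envelope, multiplication by a slowly varying exponential, is due to Combes & Thomas (1973); Davies (1995) applied it to differential operators of higher order. Our contribution is to apply it directly to the discrete criterion (1), where it removes the need for the explicit constructions.

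## 2. The equivalent kernel

### 2·1. *Overview*

In this section only one property of B-splines is used:

$$\text{on the } j\text{th bin, } s_v \text{ is a convex combination of } v_j,\ldots,v_{j+p}. \tag{2}$$

Let $M=n/K$, which need not be an integer, and define

$$\lambda_n=\lambda_n^*/M,\qquad L=\lambda_n^{1/(2m)},\qquad h_n=L/K.$$

Here $\lambda_n$ is the penalty parameter of Li & Ruppert (2008), $h_n$ will be the equivalent bandwidth, and $L$ is the number of bins per bandwidth. We fix $p$ and $m$ and assume that

$$K\le n,\qquad h_n\to0,\qquad Kh_n\to\infty. \tag{3}$$

The point of estimation $x\in[0,1]$ may depend on $n$, and has limit $\xi$. In the variable $u=(z-x)/h_n$, the unit interval becomes $I_n=[-x/h_n,(1-x)/h_n]$ and the design points become $z_t=(x_t-x)/h_n$.

### 2·2. *The exact weights*

Put $\partial=L\Delta$, $\langle v,w\rangle=L^{-1}\sum_kv_kw_k$ and $\|v\|^2=\langle v,v\rangle$. Sums run over the indices at which the entries are defined. Let

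$$a(v,w)=\frac1{nh_n}\sum_{t=1}^ns_v(x_t)s_w(x_t)+\langle\partial^mv,\partial^mw\rangle .$$

Proposition A1 in the Appendix shows that $a$ is positive definite for large $n$. After division of (1) by $nh_n=ML$, the normal equations state that $a(\hat b,v)=(nh_n)^{-1}\sum_ts_v(x_t)y_t$ for all $v$. Define $g\in\mathbb R^d$ by

$$a(g,v)=s_v(x)\quad\text{for all }v\in\mathbb R^d. \tag{4}$$

Taking $v=\hat b$ gives the exact representation

$$\hat f(x)=\frac1{nh_n}\sum_{t=1}^nW_n(z_t)y_t,\qquad W_n(u)=s_g(x+h_nu). \tag{5}$$

The proofs rest on three choices of $v$ in (4). An exponentially reweighted copy of $g$ shows that $W_n$ decays, a sampled smooth function identifies its limit, and a polynomial gives the bias.

### 2·3. *The interior and boundary kernels*

Let $\psi_1,\ldots,\psi_m$ be the roots of $1+(-1)^m\psi^{2m}=0$ with positive real part. They are distinct, and the remaining roots are $-\psi_1,\ldots,-\psi_m$. The usual smoothing spline kernel, in the notation of Xiao et al. (2012), is

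$$H_m(u)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{i\omega u}}{1+\omega^{2m}}\,d\omega=\frac1{2m}\sum_{\nu=1}^m\psi_\nu e^{-\psi_\nu|u|}. \tag{6}$$

Its Fourier transform is $1-\omega^{2m}+\cdots$ near zero. Hence $H_m$ integrates to $1$, its moments of orders $1,\ldots,2m-1$ vanish, and its moment of order $2m$ is $(-1)^{m+1}(2m)!$.

In the *interior case*, $0<\xi<1$, we set $I=\mathbb R$, $q=2m$ and $H=H_m$.

In the *boundary case*, $x/h_n\to c\in[0,\infty)$, we set $I=(-c,\infty)$, $q=m$ and

$$H(u)=H_m(u)+\sum_{\nu=1}^m\alpha_\nu e^{-\psi_\nu(u+c)}, \tag{7}$$

where the $\alpha_\nu$ are chosen so that

$$\int_IH\phi=\phi(0)\quad\text{for all polynomials }\phi\text{ of degree less than }m. \tag{8}$$

There is exactly one such choice. Indeed, $\int_I(u+c)^je^{-\psi_\nu(u+c)}du=j!\,\psi_\nu^{-j-1}$, so the matrix of the system is a rescaled Vandermonde matrix. The boundary case also includes $(1-x)/h_n\to c$, for which $I$ and $H$ are reflected about zero.

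**Theorem 1.** *Assume* (3). *In both the interior and boundary cases,*

(i) *there are $C,\theta_0>0$ such that $|W_n(u)|\le Ce^{-\theta_0|u|}$ for all $u\in I_n$ and all large $n$, and*

(ii) $\sup_{u\in I_n}|W_n(u)-H(u)|\to0$.

All proofs are in the Appendix.

## 3. The asymptotic distribution

### 3·1. *Overview*

Theorem 1 gives the variance directly. For the bias, we also need the weights to reproduce polynomials of degree less than $q$ with error $o(h_n^q)$. This is the only step at which $p$ affects the number of knots required.

**Theorem 2.** *Consider the interior or the boundary case. Suppose that $\sup_{n,t}E|y_t|^{2+\delta}<\infty$ for some $\delta>0$ and that, on a neighbourhood of $\xi$ in $[0,1]$, $f$ has $q$ continuous derivatives and $\sigma^2$ is continuous. Let $h_n\sim hn^{-1/(2q+1)}$ with $h>0$, and let*

$$K\le n,\qquad Kh_n\to\infty,\qquad K^{p+1}h_n^q\to\infty. \tag{9}$$

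*Then $n^{q/(2q+1)}\{\hat f(x)-f(x)\}\to N(\mathcal B,\mathcal V)$ in distribution, where*

$$\mathcal B=\frac{h^qf^{(q)}(\xi)}{q!}\int_Iu^qH(u)\,du,\qquad \mathcal V=\frac{\sigma^2(\xi)}{h}\int_IH^2(u)\,du .$$

*In the interior case $\mathcal B=(-1)^{m+1}h^{2m}f^{(2m)}(\xi)$, and $\hat f(x)$ differs by $o_p(h_n^{2m})$ from the Nadaraya–Watson estimator with kernel $H_m$ and bandwidth $h_n$.*

If $K\le n$ is of exact order $n^\gamma$, then (9) says that

$$\gamma>\frac{\max\{1,\,q/(p+1)\}}{2q+1}. \tag{10}$$

Li & Ruppert (2008) take $n/K$ to be an integer, which implies $K\le n$. They leave implicit the independence of the errors and the uniformity in $t$ of the moment bound; we have stated both, as Xiao et al. (2012) do.

### 3·2. *Estimation at interior points*

*Example* 1. Let $m=1$, let $x\in(0,1)$ be fixed and let $\lambda_n\sim(Khn^{-1/5})^2$. Then $H_1(u)=e^{-|u|}/2$ and

$$n^{2/5}\{\hat f(x)-f(x)\}\to N\{h^2f^{(2)}(x),\ \sigma^2(x)/(4h)\}.$$

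Condition (10) is $\gamma>2/5$ for $p=0$ and $\gamma>1/5$ for $p=1$. These are Theorems 1 and 4 of Li & Ruppert (2008). The first of them specifies the penalty through $\rho_n=\exp\{-n^{1/5}/(hK)\}$, where $\lambda_n=\rho_n/(1-\rho_n)^2$, and this gives $\lambda_n\sim(Khn^{-1/5})^2$.

*Example* 2. Let $m=2$ and $p=0$, so that (10) is $\gamma>4/9$. Neither $\mathcal B$ nor $\mathcal V$ changes if $h$ is replaced by $\tilde h=2^{1/2}h$ and $H_2$ by

$$T(u)=2^{1/2}H_2(2^{1/2}u)=\tfrac12e^{-|u|}(\cos u+\sin|u|).$$

Thus, for $\lambda_n\sim(K\tilde hn^{-1/9})^4/4$,

$$n^{4/9}\{\hat f(x)-f(x)\}\to N\Big\{\frac{\tilde h^4f^{(4)}(x)}{24}\int u^4T(u)\,du,\ \ \frac{\sigma^2(x)}{\tilde h}\int T^2(u)\,du\Big\}.$$

This is their Theorem 2. The two integrals equal $-6$ and $3/8$.

### 3·3. *Estimation at the boundary*

*Example* 3. Let $m=2$, $p=0$ and $\lambda_n\sim(K\tilde hn^{-1/5})^4/4$, and let $x$ lie at distance $\tilde cn^{-1/5}$ from $0$ or $1$, where $\tilde c\ge0$. Then $q=2$, $c=2^{1/2}\tilde c/\tilde h$, the rate is $n^{2/5}$, and (10) is $\gamma>2/5$. After the rescaling in Example 2, (7) is $T$ plus a damped sine and a damped cosine centred at the reflection of $x$ in the endpoint. By (8), their coefficients make the integral $1$ and the first moment $0$. This is the kernel (A10) of Li & Ruppert (2008), and Theorem 2 becomes their Theorem 3.

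## 4. Unequally spaced data and knots

A piecewise-constant fit depends on the design only through the allocation of observations to bins. As Li and Ruppert observed, knots at quantiles can therefore be handled by a change of variable. The following result contains their Theorem 5.

**Theorem 3.** *Let $G(x_t)=t/n$, where $G$ is continuous and strictly increasing with range $[0,1]$. Take $p=0$, $m=1$ and knots $G^{-1}(k/K)$, and fix $x$ with $0<G(x)<1$. Suppose that $\sup_{n,t}E|y_t|^{2+\delta}<\infty$ for some $\delta>0$, that $f\circ G^{-1}$ has two continuous derivatives near $G(x)$, and that $\sigma^2$ is continuous near $x$. If $K\le n$, $Kn^{-2/5}\to\infty$ and $\lambda_n\sim(Khn^{-1/5})^2$ with $h>0$, then, in distribution,*

$$n^{2/5}\{\hat f(x)-f(x)\}\to N\big[h^2(f\circ G^{-1})^{(2)}\{G(x)\},\ \sigma^2(x)/(4h)\big].$$

If $G$ is twice differentiable and $G'(x)>0$, the limiting mean is $h^2(f''-f'G''/G')/(G')^2$, evaluated at $x$.

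## 5. Concluding remarks

### 5·1. *Comparisons with other proofs*

Li & Ruppert (2008) and Xiao et al. (2012) must locate and expand roots that depend on $n$, combine the corresponding geometric sequences, and repeat the construction at the boundary. Xiao et al. also need separate arguments for $p\le m$ and $p>m$. Wang et al. (2009) construct Green's functions separately for even and odd $m$ and control a system of $2m$ boundary conditions. They bound a random remainder using a supremum-norm estimate for the inverse matrix, taken from Claeskens et al. (2009).

None of these steps occurs here. Propositions A1 and A2 hold wherever $x$ lies, and they use no Toeplitz structure in the least-squares term. The only system to be solved is (8), which defines the boundary kernel and does not involve $n$.

The extension to general $p$ and $m$ is due to Wang et al. (2009) and Xiao et al. (2012), whose conditions at interior points are $\gamma>(2m-1)/(4m+1)$ and $\gamma>(m+1)/(4m+1)$, respectively. For $p\ge1$, each of these implies (10).

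### 5·2. *Limitations*

Theorem 1(ii) is proved by compactness and comes without a rate. We also need $Kh_n\to\infty$. When $Kh_n$ stays bounded the kernel depends on $p$; see Schwarz & Krivobokova (2016).

## Appendix

### *Technical details*

Throughout, (3) holds, $n$ is large, and $C$ denotes constants that do not depend on $n$, on the vectors involved or on the parameter $\theta$ below. Put

$$u_k=(k-Kx)/L,\qquad \|v\|_*=\max_{0\le j\le m}\|\partial^jv\|.$$

By (2), for $u\in I_n$,

$$s_v(x+h_nu)\text{ is a convex combination of the }v_k\text{ with }|u_k-u|\le(p+1)/L. \tag{A1}$$

The first proposition is a discrete form of the classical inequalities for intermediate derivatives (Adams & Fournier, 2003, Ch. 5), and the induction in its proof is the usual one.

**Proposition A1.** *For all $v\in\mathbb R^d$, $\max_k|v_k|\le2\|v\|_*$ and $\|v\|_*^2\le Ca(v,v)$.*

*Proof.* Among any $\lceil L\rceil$ consecutive indices that include $k$, there is a $j$ with $|v_j|\le\|v\|$. By the Cauchy–Schwarz inequality, $|v_k-v_j|\le(|k-j|/L)^{1/2}\|\partial v\|\le\|\partial v\|$. This proves the first bound.

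Next we show that, for each fixed $\eta\in(0,1]$,

$$\|\partial^jv\|\le\eta\|\partial^{j+1}v\|+C_\eta\|v\|\qquad(0\le j<m). \tag{A2}$$

This is trivial for $j=0$. For $j\ge1$, put $w=\partial^{j-1}v$ and $\ell=\lfloor\eta L/2\rfloor$, so that $\ell\ge\eta L/4$ and $\ell=o(K)$. For $k$ in the first half of the range of indices of $\Delta w$,

$$\ell\,\Delta w_k=w_{k+\ell-1}-w_{k-1}-\sum_{i=1}^{\ell-1}(\ell-i)\Delta^2w_{k+i},$$

and the same identity for the reversed vector covers the second half. The triangle inequality gives $\|\Delta w\|\le4\ell^{-1}\|w\|+\ell\|\Delta^2w\|$, and so

$$\|\partial^jv\|\le(16/\eta)\|\partial^{j-1}v\|+(\eta/2)\|\partial^{j+1}v\|.$$

By (A2) for $j-1$, with $\eta/32$ in place of $\eta$, the first term on the right is at most $\|\partial^jv\|/2+C_\eta\|v\|$. Hence (A2) follows by induction. Taking $\eta=1$, we obtain $\|v\|_*\le\|\partial^mv\|+C\|v\|$.

It remains to bound $\|v\|$. Since $M\ge1$, the $j$th bin contains between $M/2$ and $2M$ design points. At each of them, (2) gives

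$$\max_{j\le k\le j+p}|v_k|\le|s_v(x_t)|+\sum_{i=j+1}^{j+p}|\Delta v_i|.$$

Square this, average over the bin and sum over $j$. As $ML=nh_n$, the result is

$$\|v\|^2\le\frac C{nh_n}\sum_ts_v^2(x_t)+CL^{-2}\|\partial v\|^2 .$$

Thus $\|v\|_*^2\le Ca(v,v)+CL^{-2}\|v\|_*^2$, and the second bound follows because $L\to\infty$. □

**Proposition A2.** *We have $\|\partial g\|\le C$ and, for some $\theta_0>0$, $|g_k|\le Ce^{-\theta_0|u_k|}$ for all $k$.*

*Proof.* For $|\theta|\le1$, let $v^\theta$ have entries $e^{\theta u_k}v_k$. We claim that

$$|a(v^{-\theta},v^\theta)-a(v,v)|\le C|\theta|\,\|v\|_*^2. \tag{A3}$$

The least-squares part of the difference is

$$L^{-1}\sum_{j,k}\Sigma_{jk}\{e^{\theta(k-j)/L}-1\}v_jv_k,\qquad \Sigma_{jk}=M^{-1}\sum_tB_j(x_t)B_k(x_t).$$

Since $0\le\Sigma_{jk}\le2(p+1)$, and $\Sigma_{jk}=0$ for $|j-k|>p$, this is at most $C|\theta|\|v\|^2$ in absolute value.

For the penalty part, note that $\partial(v^\theta)_k=e^{\theta u_k}(\partial v_k+\tau v_{k-1})$, where $\tau=L(1-e^{-\theta/L})$ satisfies $|\tau|\le2|\theta|$. Iterating,

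$$\partial^m(v^\theta)_k=e^{\theta u_k}\sum_{j=0}^m\binom mj\tau^j\partial^{m-j}v_{k-j}=e^{\theta u_k}(\partial^mv+r_\theta)_k,\qquad\|r_\theta\|\le C|\theta|\,\|v\|_* .$$

The exponentials cancel in the inner product, so the penalty part of $a(v^{-\theta},v^\theta)$ is $\langle\partial^mv+r_{-\theta},\partial^mv+r_\theta\rangle$. This proves (A3).

By (A3) and Proposition A1, there is a $\theta_0\in(0,1]$ such that $\|v\|_*^2\le Ca(v^{-\theta},v^\theta)$ for $|\theta|\le\theta_0$. Take $v=g^\theta$, so that $v^{-\theta}=g$. By (4), (A1) at $u=0$ and Proposition A1,

$$\|v\|_*^2\le Ca(g,v^\theta)=Cs_{v^\theta}(x)\le C\max_k|v_k|\le C\|v\|_* .$$

Hence $\|g^\theta\|_*\le C$, and so $\max_ke^{\theta u_k}|g_k|\le C$. Now take $\theta=0$ and $\theta=\pm\theta_0$. □

We also need summation by parts. The matrix of the form $\sum_k\Delta^mg_k\Delta^mv_k$ has bounded entries, which vanish more than $m$ places from the diagonal. For $m<k\le d-m$, its $k$th row applied to $v$ gives $(-1)^m\Delta^{2m}v_{k+m}$. Therefore, if $J$ consists of the first $2m$ and last $2m$ indices,

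$$\langle\partial^mg,\partial^mv\rangle=\frac{(-1)^m}L\sum_{k=m+1}^{d-m}g_k\,\partial^{2m}v_{k+m}+R,\qquad|R|\le CL^{2m}\max_{k\in J}|g_k|\max_{k\in J}|v_k|. \tag{A4}$$

*Proof of Theorem* 1. Part (i) follows from (A1) and Proposition A2.

For (ii), let $\tilde g_n$ interpolate the points $(u_k,g_k)$ linearly and be constant beyond them. These functions are uniformly bounded, and $|\tilde g_n(u)-\tilde g_n(u')|\le\|\partial g\|\,|u-u'|^{1/2}$ by the Cauchy–Schwarz inequality. In particular, (A1) gives $|W_n-\tilde g_n|\le CL^{-1/2}$ on $I_n$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\tilde g_n$ converges locally uniformly to a bounded continuous function $W$. The tails of $W_n$ and $H$ are uniformly small on $I_n$, so it suffices to show that $W=H$ on $I$.

The $z_t$ are equally spaced over $I_n$, with spacing $(nh_n)^{-1}\to0$. By (i) and dominated convergence, along the subsequence,

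$$\frac1{nh_n}\sum_tW_n(z_t)\phi_n(z_t)\to\int_IW\phi \tag{A5}$$

whenever $\phi$ is continuous, $\phi_n(z_t)-\phi(z_t)\to0$ uniformly for bounded $z_t$, and $|\phi_n(z_t)|$ is bounded by a fixed polynomial in $z_t$.

Let $\phi$ be either a polynomial of degree less than $m$ or an infinitely differentiable function with compact support in $I$. Put $v_k=\phi(u_k)$ in (4). By (A1), $s_v(x+h_nu)=\phi(u)+O\{L^{-1}(1+|u|)^m\}$. Thus the right-hand side of (4) tends to $\phi(0)$, and the least-squares term tends to $\int_IW\phi$.

For the polynomials, $\partial^mv=0$, so $W$ satisfies (8). For the compactly supported functions, $v$ vanishes on $J$, so $R=0$ in (A4). Moreover, $\partial^{2m}v_{k+m}$ is a value of $\phi^{(2m)}$ at a point within $m/L$ of $u_k$. The sum in (A4) therefore converges as a Riemann sum, and

$$\int_IW\{\phi+(-1)^m\phi^{(2m)}\}=\phi(0).$$

By (6) and Fourier inversion, $H_m$ satisfies the same identity. Hence $U=W-H_m$ is a bounded weak solution of $U+(-1)^mU^{(2m)}=0$ on $I$. Weak solutions of a homogeneous linear ordinary differential equation with constant coefficients are classical solutions (Hörmander, 1983, § 3·1), so $U$ is a linear combination of the functions $e^{\pm\psi_\nu u}$.

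If $I=\mathbb R$, boundedness forces $U=0$. If $I=(-c,\infty)$, it leaves only the terms $e^{-\psi_\nu u}$; then $W$ has the form (7) and satisfies (8), so $W=H$. The case $I=(-\infty,c)$ follows on replacing $u$ by $-u$. □

*Proof of Theorem* 2. Write $w_t=W_n(z_t)/(nh_n)$. By Theorem 1, $\sum_t|w_t|\le C$, $\max_t|w_t|\le C/(nh_n)$, and (A5) holds along the whole sequence with $W=H$. The moment condition bounds $|f(x_t)|$, $\sigma^2(x_t)$ and $E|\epsilon_t|^{2+\delta}$ uniformly.

First consider the random part. By (A5),

$$nh_n\sum_tw_t^2\sigma^2(x_t)\to\sigma^2(\xi)\int_IH^2=h\mathcal V,$$

and $\sum_tE|(nh_n)^{1/2}w_t\epsilon_t|^{2+\delta}\le C(nh_n)^{-\delta/2}\to0$. Lyapunov's theorem, or Chebyshev's inequality if $\mathcal V=0$, gives

$$(nh_n)^{1/2}\sum_tw_t\epsilon_t\to N(0,h\mathcal V). \tag{A6}$$

Secondly, let $P$ be the Taylor polynomial of $f$ at $x$ of degree $q-1$; its coefficients are bounded. We show that

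$$\sum_tw_tP(x_t)=P(x)+o(h_n^q). \tag{A7}$$

The functions $\mu_j(z)=\sum_k(k-Kz)^jB_k(z)$ satisfy $\mu_0=1$ and $|\mu_j|\le(p+1)^j$ on $[0,1]$. For $1\le j\le p$ they are constant (Schoenberg, 1946). Indeed, they are continuous and periodic in $Kz$, and their nonconstant Fourier terms vanish because the transform $\{(1-e^{-i\omega})/(i\omega)\}^{p+1}$ of $B$ has zeros of order $p+1$ at the nonzero multiples of $2\pi$.

On polynomials of degree less than $q$, the map $Q\mapsto\sum_{j\le p}\mu_jK^{-j}Q^{(j)}/j!$ is the identity plus $O(K^{-1})$. It therefore sends some $Q$ with bounded coefficients to $P$. With $v_k=Q(k/K)$, expansion of $Q$ about $z$ gives

$$s_v(z)=\sum_{j<q}\mu_j(z)K^{-j}Q^{(j)}(z)/j!=P(z)+O(K^{-p-1}),$$

uniformly on $[0,1]$. Substituting this $v$ in (4),

$$\sum_tw_tP(x_t)=P(x)-\langle\partial^mg,\partial^mv\rangle+O(K^{-p-1}).$$

The last term is $o(h_n^q)$ by (9). In the boundary case $\partial^mv=0$. In the interior case $\partial^{2m}v=0$, so (A4) and Proposition A2 give

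$$|\langle\partial^mg,\partial^mv\rangle|\le Cn^{2m}\exp\{-\theta_0\min(\xi,1-\xi)/(2h_n)\}=o(h_n^q).$$

This proves (A7).

Thirdly, write $f(x_t)=P(x_t)+h_n^qz_t^qr_t$. Near $\xi$, $r_t$ is a value of $f^{(q)}/q!$ between $x$ and $x_t$. Elsewhere $r_t$ is bounded because $f(x_t)$ is. So the $r_t$ are uniformly bounded, and they tend to $f^{(q)}(\xi)/q!$ uniformly for bounded $z_t$. By (A5) and (A7),

$$h_n^{-q}\Big\{\sum_tw_tf(x_t)-f(x)\Big\}\to\frac{f^{(q)}(\xi)}{q!}\int_Iu^qH(u)\,du. \tag{A8}$$

Since $h_n\sim hn^{-1/(2q+1)}$, (5), (A6) and (A8) give the limiting distribution.

Finally, in the interior case put $\tilde w_t=H_m(z_t)/(nh_n)$. The functions $H_m(u)P(x+h_nu)$ have integral $P(x)$, uniformly bounded variation and uniformly exponential tails. Hence $\sum_t\tilde w_tP(x_t)=P(x)+O\{(nh_n)^{-1}\}=P(x)+o(h_n^q)$, and likewise $\sum_t\tilde w_t=1+o(h_n^q)$. Thus (A7) and (A8) hold for the $\tilde w_t$ as well. By Theorem 1, $nh_n\sum_t(w_t-\tilde w_t)^2\to0$. It follows that $\hat f(x)-\sum_t\tilde w_ty_t/\sum_t\tilde w_t=o_p(h_n^q)$. □

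*Proof of Theorem* 3. The map $G$ carries the design points to $t/n$ and the bins to those of § 1, and it leaves (1) unchanged. So $\hat f(x)$ is exactly the estimator for the data $(t/n,y_t)$, evaluated at $G(x)$. Apply Theorem 2 with regression function $f\circ G^{-1}$ and variance function $\sigma^2\circ G^{-1}$. □
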